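# The Memory Cost of Retrieval: Optimality of Softmax Attention among All Recurrent Models in Single-Location Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention and state-space models compress their context into a bounded state, and they lag behind softmax attention on retrieval tasks. We determine how much state retrieval requires. We study single-location regression in which the direction that marks the relevant token is a query, revealed only after the context. The competitors are all predictors that summarize the context in a given number of bits. At fixed sequence length and large dimension, we characterize their optimal risk by a finite-dimensional variational formula. For long contexts and weakly correlated queries, we obtain it in closed form. With $L$ tokens of dimension $D$ and signal strength $\nu$, each retrievable token costs

$$\frac D2\log_2\frac{\nu}{\nu-2\log(L/\nu)}$$

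bits, and a fraction of the full budget buys exactly that fraction of the tokens. In both regimes and at every budget, the optimum is attained by softmax attention over a compressed key-value cache.

## 1 Introduction

A Transformer keeps a key and a value for each token it has read. Kernelized attention, state-space models (SSMs) and gated recurrent networks replace this cache by a state of fixed size. They are competitive on many language benchmarks, but fall behind when a specific fact must be retrieved from a long context (Arora et al., 2024; Shen et al., 2024).

Duranthon et al. (2025) studied this gap through single-location regression (SLR), a task introduced by Marion et al. (2025) in which the label depends on one token at a random position. They proved that softmax attention attains the Bayes risk and that linear attention does not. They also pointed out that their model has no query, so that softmax is itself an instance of kernelized attention. Indeed, when the direction marking the relevant token is known in advance, two running sums compute the softmax output. Their comparison therefore concerns activation functions, and the comparison between softmax attention and recurrent architectures remains open.

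We settle this comparison by letting the marking direction arrive after the context, as the question does in a needle-in-a-haystack test.

**Contributions and organization.**

- We formulate SLR with a query, together with a class of predictors that contains every finite-precision recurrent model and every cache compression scheme (Section 3).
- We prove that any state, however it is computed, acts on the query like a set of *virtual keys* subject to an entropy constraint. This gives the exact optimal risk at each fixed length (Section 4).
- We obtain the optimal risk in closed form for long contexts (Section 5). Optimal compression combines eviction, merging and quantization, and the compressed cache is read by softmax attention. When $\nu$ is a constant factor above the retrieval threshold $2\log L$ and $D\gg\log L$, no state of $o(LD)$ bits beats the null predictor.

All proofs are in the appendices.

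## 2 Further related work

**Memory lower bounds for recall.** Recurrent models need $\Omega(L)$ bits to copy a sequence or to perform exact associative recall (Arora et al., 2024; Jelassi et al., 2024; Zhou, 2026). Haris and Onak (2025) prove that approximating attention requires $\Omega(LD)$ bits in the worst case, and they ask about the average case. These arguments count the information in the answers. For instance, Haris and Onak fix the keys in advance and hide the bits in $D$-dimensional values. Our values are scalars, and our lower bounds hold even if the predictor receives all of them for free. The cost we compute is that of locating the relevant token.

Gonon et al. (2026) use essentially our data model as a benchmark. They observe in experiments that Transformers solve it while SSMs do much worse.

**Cache compression and sketching.** Eviction (Zhang et al., 2023), merging (Nawrot et al., 2024), quantization (Zandieh et al., 2025) and attention sinks (Xiao et al., 2024) are established techniques, and our upper bound combines them. Haverbeck et al. (2026) study minimax approximation of a cache by a smaller one. Our lower bound allows arbitrary states.

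The closest bound in form is the $\Omega(\varepsilon^{-2}n\log n)$ lower bound of Indyk and Wagner (2018) for $(1+\varepsilon)$-approximate nearest-neighbor sketches of $n$ points; see also Goswami et al. (2017). It concerns worst-case data, requires the identity of the neighbor, and holds up to constants.

**Methodology.** The virtual keys come from the drift of Föllmer (1985), in the form given by Lehec (2013). Using this drift to decompose a measure into nearly Gaussian pieces is an idea of Eldan (2018, 2020), related to the pinning lemma (Montanari, 2008). The truncated second moment is classical in soft covering (Wyner, 1975). The difficulty here is that the encoder chooses the virtual keys after seeing the whole context, so they are far from an independent random codebook.

## 3 Task and data model

### 3.1 Single-location regression with a query

Let $\gamma=\mathcal N(0,I_D)$. The context consists of $L\ge2$ tokens $(K_\ell,z_\ell)$, with keys $K_\ell\sim\gamma$ and values $z_\ell\sim\mathcal N(0,1)$. The index $\epsilon^*$ is uniform on $\{1,\dots,L\}$, and $\xi\sim\gamma$. All these variables are independent. The query and the label are

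$$q=\rho K_{\epsilon^*}+\sqrt{1-\rho^2}\,\xi,\qquad y=z_{\epsilon^*},$$

where $\rho\in(0,1)$. The signal strength is $\nu=\rho^2D$. Independent label noise would only add its variance to every risk.

Given $q$, the relevant key has mean $\sqrt{\nu/D}\,q$ and the other keys are centered. This is the spiked-SLR model of Duranthon et al. (2025) with $k^*=q$ and with the value on a separate coordinate. The one further change is that the relevant key has conditional covariance $(1-\rho^2)I_D$ instead of $I_D$. The change vanishes in total variation when $\nu=o(\sqrt D)$. For larger $\nu$, it prevents the norms of the keys from revealing $\epsilon^*$ before the query arrives.

### 3.2 Prediction with a bounded state

Logarithms are natural, and memory is measured in nats. A *model with memory $s$* consists of a measurable encoder $M=M(K,z)$ taking at most $e^s$ values and a measurable decoder $f_M:\mathbb R^D\to\mathbb R$. The optimal risk is

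$$\mathsf E(s)=\inf\ \mathbb E\big(y-f_M(q)\big)^2,$$

where the infimum is over all such models. Randomization, even when shared by the encoder and the decoder, does not change $\mathsf E(s)$, since one can fix the best seed. The null predictor has risk $1$.

There is no restriction on depth, number of weights, training or running time. For a recurrent network, $M$ is the state of all layers at the end of the context. For a hybrid model, $M$ also includes the cached tokens.

## 4 Optimal risk at fixed sequence length

### 4.1 Every state induces virtual keys

Both of our main theorems start from the following non-asymptotic statement.

**Proposition 4.1.** *Fix an encoder with memory $s$, and let $0<\tau\le\lambda\le1/2$. On an extension of the probability space there are a $\sigma$-field $\mathcal F\supset\sigma(M,z)$, a constant $\theta\in(0,1)$ with $\tau\le\theta^2\le\tau/(1-\lambda)$, and two standard Gaussian $L\times D$ matrices $G,Q$ with the following properties.*

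1. *Given $(K,z)$, the row $Q_\ell$ has law $\mathcal N(\sqrt\tau K_\ell,(1-\tau)I_D)$.*
2. *$Q=\theta G+\sqrt{1-\theta^2}\,\Xi$, where $\Xi$ is standard Gaussian and independent of $(G,\mathcal F)$.*
3. *The random variable $\iota=\mathrm{KL}(\mathrm{Law}(G\mid\mathcal F)\,\|\,\mathrm{Law}(G))$ satisfies $\mathbb Ee^{\iota}\le e^s$. In particular, $\mathbb E\iota\le s$.*
4. *Set $w_\ell=\mathbb E[G_\ell\mid\mathcal F]$, $a_\ell=\theta w_\ell$ and $P_\ell=\mathrm{Law}(Q_\ell\mid\mathcal F)$. Then*

$$\sum_{\ell=1}^L\mathbb E\,\mathrm{KL}\big(P_\ell\,\|\,\mathcal N(a_\ell,I_D)\big)\le\frac{4\tau^2s}{\lambda}.$$

When $\tau=\rho^2$, the row $Q_\ell$ is a query for token $\ell$. A predictor that knows $\mathcal F$ thus sees the query approximately as a draw from a mixture of unit Gaussians centered at the *virtual keys* $a_\ell$. For this mixture, the posterior of $\epsilon^*$ is the softmax of the scores $\langle a_\ell,q\rangle-\|a_\ell\|^2/2$.

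### 4.2 Expression of the optimal risk

For $z\in\mathbb R^L$ and a positive semidefinite $L\times L$ matrix $A$, define

$$\mathcal R(z,A)=\mathbb E\Big(z_\epsilon-z^\top\mathrm{softmax}\big(\chi-\tfrac\nu2\mathrm{diag}A\big)\Big)^2,$$

where $\epsilon$ is uniform and, given $\epsilon$, $\chi\sim\mathcal N(\nu Ae_\epsilon,\nu A)$. This is the minimal risk for the Gaussian mixture whose centers have Gram matrix $\nu A$. The function $\mathcal R$ is continuous and bounded by $\|z\|^2/L$.

**Theorem 4.2.** *Fix $L$, $\nu>0$ and $R>0$, and let*

$$\mathcal A_R=\{A:\ 0\preceq A\preceq I_L,\ \det(I_L-A)\ge e^{-2R}\}.$$

*Then*

$$\lim_{D\to\infty}\mathsf E(RD)=\mathbb E_z\min_{A\in\mathcal A_R}\mathcal R(z,A).$$

*The limit is attained by softmax attention over linear combinations of quantized vectors.*

The matrix $A$ is the order parameter of the compression. The choice $A=I_L$, which requires $R=\infty$, gives the Bayes risk of Duranthon et al. (2025). A rank-one choice corresponds to linear attention, and it is optimal at weak signal.

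**Corollary 4.3.** *As $\nu\to0$, the limit in Theorem 4.2 equals*

$$1-\frac1L-\nu\,(1-e^{-2R})\frac{L-1}{L^2}+O(\nu^{3/2}).$$

*To this order, it is optimal to spend the memory on the single vector $\sum_\ell(z_\ell-\bar z)K_\ell$, where $\bar z$ is the mean of the values.*

This vector is the state of linear attention with centered values.

## 5 Optimal risk at long context

We now let $L$, $D$ and $\nu$ vary together. Set

$$\Lambda=\log\frac L\nu,\qquad r(\alpha)=-\frac D2\log(1-\alpha),\qquad r^*=r\Big(\frac{2\Lambda}{\nu}\Big).$$

We assume that

$$\frac L\nu\to\infty,\qquad\liminf\frac{\nu}{2\log L}>1,\qquad\rho^2\min\Big\{\Lambda,\log\frac D\Lambda\Big\}\to0.\tag{H}$$

The second condition says that the relevant key has the largest score, so that uncompressed softmax attention succeeds. The third says that the signal is spread over many coordinates. It holds whenever $\rho^2\log D\to0$. When $\nu=O(\log L)$, it reduces to $D\gg\log L$. The length $L$ may be much smaller or much larger than $D$.

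### 5.1 The memory-risk curve

**Theorem 5.1.** *Assume (H) and $\min\{1,s/(Lr^*)\}\to\varphi$. Let $Z\sim\mathcal N(0,1)$, and define $u\in[0,\infty]$ by $\mathbb P(|Z|>u)=\varphi$. Then*

$$\mathsf E(s)\longrightarrow\mathbb E\big[Z^2\mathbf 1_{|Z|\le u}\big].$$

*The lower bound holds even if the decoder is also given all the values $z$. The limit is attained by softmax attention over a compressed cache.*

The limit is the risk of remembering perfectly the fraction $\varphi$ of tokens with the largest $|z_\ell|$ and forgetting the others. Vanishing risk therefore costs $(1+o(1))Lr^*$, and memory $o(Lr^*)$ is asymptotically useless. Substituting two scalings of $\nu$ gives the following.

**Corollary 5.2.** *Let $L\to\infty$.*

1. *Suppose $\nu=2\kappa\log L$ with $\kappa>1$, and $D\gg\log L$. Vanishing risk costs $\frac12\log_2\frac{\kappa}{\kappa-1}+o(1)$ bits per key coordinate. Every model with $o(LD)$ bits has risk at least $1-o(1)$.*
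2. *Suppose $\nu=L^\beta$ with $0<\beta<1$, and $D\gg\nu\log L$. Vanishing risk costs $(1-\beta+o(1))\,DL^{1-\beta}\log_2L$ bits in total.*

In the first regime, a model with a bounded number of $D\times D$ states at $b$ bits per entry fails as soon as $L\gg bD$. This holds whatever its update rule and readout.

### 5.2 The optimal architecture

The encoder evicts the tokens with small values. It merges the others into groups of $\max\{1,\lfloor\nu/\Lambda^2\rfloor\}$ tokens with nearly equal values, by adding their keys. It then quantizes each merged key. The decoder is softmax attention over this cache, with one extra sink entry of value zero.

The encoder reads the context once. Besides the cache, it holds a bounded number of running sums.

### 5.3 Why partial storage is useless

A Fano-type argument only shows that a token stored with too few bits cannot be *identified*. This does not suffice, because a predictor need not identify a token to guess its value. The encoder could, for example, align the virtual keys of all tokens with positive values. The next result rules out all such strategies.

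Fix $\eta\in(0,1/2)$ and apply Proposition 4.1 with $\lambda=\eta$ and $\tau=\rho^2/(1-\eta)$. Let

$$q_\ell=\sqrt{1-\eta}\,Q_\ell+\sqrt\eta\,\xi_\ell,$$

with fresh $\xi_\ell\sim\gamma$. Given $(K,z)$, this is a query for token $\ell$. Call $\ell$ *weak* if $\|w_\ell\|^2<(1-\eta)^3(2\Lambda/\nu)D$, and let $\mathcal W$ be the set of weak tokens.

**Proposition 5.3.** *Assume (H) and $s\le Lr^*$. For any sequence of encoders and of $\mathcal F$-measurable random functions $f:\mathbb R^D\to[-1,1]$,*

$$\mathbb E\,\frac1L\sum_{\ell\in\mathcal W}\Big|\mathbb E[f(q_\ell)\mid\mathcal F]-\int f\,d\gamma\Big|\longrightarrow0.$$

On almost all weak tokens, the mean response of the decoder is the same as its response to pure noise.

**Limitations.** We do not treat a fixed correlation $\rho$. Some restriction on $\rho$ is necessary: at $\rho=1$, a Bloomier filter (Chazelle et al., 2004) reaches any fixed accuracy with $O(1)$ bits per token. Our upper bounds use random codebooks and are not optimized for running time.

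## Appendix A. Fixed sequence length

We use two standard properties of relative entropy. With respect to a product measure, it is at least the sum of the relative entropies of the marginals. With respect to a standard Gaussian, it is at least half the squared norm of the mean. Matrix norms are Frobenius norms.

### A.1 Proof of Proposition 4.1: virtual keys

Adjoin an independent Brownian bridge to $K$. This gives a standard Brownian motion $(W_t)_{t\le1}$ in $\mathbb R^{L\times D}$, independent of $z$, with $W_1=K$. For $t<1$, set

$$\mathcal H_t=\sigma(z,(W_u)_{u\le t}),\qquad\mathcal F_t=\mathcal H_t\vee\sigma(M),$$

$$G^t=\frac{W_1-W_t}{\sqrt{1-t}},\qquad V_t=\mathbb E\Big[\frac{W_1-W_t}{1-t}\,\Big|\,\mathcal F_t\Big].$$

**Entropy.** The matrix $G^t$ is standard Gaussian and independent of $\mathcal H_t$. Given $\mathcal H_t$, the state $M$ is a function of $G^t$. Put $p(m)=\mathbb P(M=m\mid\mathcal H_t)$. Then $\mathrm{Law}(G^t\mid\mathcal F_t)$ is a standard Gaussian conditioned on an event of probability $p(M)$, and its relative entropy is $\log(1/p(M))$.

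Since $\mathbb E[1/p(M)]\le e^s$, property 3 holds at every $t$. Consequently, for $t\le1/2$,

$$e(t):=\mathbb E\|V_t\|^2\le\frac{2s}{1-t}\le4s.$$

**Choice of a window.** For $t<u<1$, the bridge property gives

$$\mathbb E\Big[\frac{W_1-W_u}{1-u}\,\Big|\,\mathcal H_t,W_1\Big]=\frac{W_1-W_t}{1-t}.$$

As $\mathcal F_t\subset\mathcal H_t\vee\sigma(W_1)$, it follows that $V$ is an $(\mathcal F_t)$-martingale. Hence $\mathbb E\|V_u-V_t\|^2=e(u)-e(t)$.

The interval $[0,\lambda]$ contains $\lfloor\lambda/\tau\rfloor\ge\lambda/(2\tau)$ consecutive windows of length $\tau$. One of them, $[t,t+\tau]$, satisfies $e(t+\tau)-e(t)\le8\tau s/\lambda$. For this $t$, take

$$\mathcal F=\mathcal F_t,\qquad G=G^t,\qquad Q=\frac{W_{t+\tau}-W_t}{\sqrt\tau},\qquad\theta^2=\frac\tau{1-t}.$$

Corresponding entries of $Q$ and $K$ have covariance $\sqrt\tau$, which gives property 1. The Gaussian matrix $Q-\theta G$ is independent of $(G,\mathcal H_t)$, and this pair determines $M$. This gives property 2. Note that the virtual keys are the rows of $\sqrt\tau V_t$.

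**Gaussian approximation.** The process $W_u-\int_0^u(W_1-W_v)/(1-v)\,dv$ is a martingale in the filtration $\mathcal H_u\vee\sigma(W_1)$. Projecting on $\mathcal F_u$ shows that $B_u=W_u-\int_0^uV_v\,dv$ is an $(\mathcal F_u)$-martingale. By Lévy's characterization, it is a Brownian motion in that filtration. Moreover,

$$W_{t+u}-W_t-uV_t=B_{t+u}-B_t+\int_t^{t+u}(V_v-V_t)\,dv.$$

A Brownian motion with an adapted drift $b$ has relative entropy at most $\frac12\mathbb E\int\|b_v\|^2dv$ with respect to Wiener measure (Lehec, 2013, Proposition 1). We apply this conditionally on $\mathcal F$, keep only the endpoint, and pass to the row marginals:

$$\sum_\ell\mathbb E\,\mathrm{KL}\big(P_\ell\,\|\,\mathcal N(a_\ell,I_D)\big)\le\frac12\int_t^{t+\tau}\big(e(v)-e(t)\big)\,dv\le\frac{4\tau^2s}\lambda.\qquad\square$$

### A.2 Quantization

**Lemma A.1.** *Let $\alpha=\alpha_D\in(0,1)$ satisfy $\alpha D\to\infty$. Draw $N=\lceil\alpha De^{r(\alpha)}\rceil$ independent uniform unit vectors, and an independent $S\sim\gamma$. Let $c$ be the first of these vectors with $\langle c,S\rangle\ge\sqrt\alpha\|S\|$, or the first of the list if there is none.*

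*Then $\log N=(1+o(1))r(\alpha)$, and the inequality holds with probability tending to $1$. If $\alpha$ is fixed, then $\langle c,S\rangle/\sqrt D\to\sqrt\alpha$ in probability.*

*Proof.* The estimate of $\log N$ follows from $r(\alpha)\ge\alpha D/2\to\infty$.

For $\alpha D\ge2$, the spherical cap defined by the inequality has measure between $(1-\alpha)^{(D-1)/2}/(6\sqrt{\alpha D})$ and $(1-\alpha)^{(D-1)/2}$ (Brieden et al., 2001, Lemma 2.1). The failure probability is therefore at most $e^{-\sqrt{\alpha D}/6}$.

On success, $c$ is uniform on the cap. For fixed $\alpha'>\alpha$, the cap with parameter $\alpha'$ is exponentially smaller, which gives the last claim. $\square$

### A.3 Proof of Theorem 4.2

**Lower bound.** Apply Proposition 4.1 with $\tau=\nu/D$ and $\lambda=D^{-1/2}$. The bound in property 4 is $4\nu^2RD^{-1/2}$, and $\theta^2D\to\nu$.

Condition on $\mathcal F$ and clip the decoder to $[\min z,\max z]$, which cannot increase its error. Its conditional risk is then at least

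$$\mathcal R\Big(z,\frac{\theta^2D}{\nu}A'\Big)-\frac{4\|z\|^2}{L}\sum_\ell\mathrm{TV}\big(P_\ell,\mathcal N(a_\ell,I_D)\big),\qquad A'_{\ell\ell'}=\frac{\langle w_\ell,w_{\ell'}\rangle}{D}.$$

The expectation of the second term tends to zero by the Pinsker and Cauchy–Schwarz inequalities.

Let $\Sigma=\mathbb E[GG^\top\mid\mathcal F]/D$, which tends to $I_L$ in probability. The matrix $\Sigma-A'$ is the average of the conditional covariances of the $D$ columns of $G$. Subadditivity of entropy, the Gaussian maximum-entropy bound and concavity of $\log\det$ give

$$\iota\ge\frac D2\Big(\mathrm{Tr}\,\Sigma-L-\log\det(\Sigma-A')\Big).$$

By property 3, $\iota\le RD+\sqrt D$ with probability at least $1-e^{-\sqrt D}$. Thus $\det(\Sigma-A')\ge e^{-2R}-o_{\mathbb P}(1)$. Since $0\preceq A'\preceq\Sigma$, the distance from $A'$ to the compact set $\mathcal A_R$ tends to zero in probability. The lower bound follows from the continuity of $\mathcal R$ and the bound $\mathcal R\le\|z\|^2/L$.

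**Upper bound.** Fix $\delta\in(0,1)$, and partition a large cube of $\mathbb R^L$ into finitely many small cells. The encoder stores the cell containing $z$. If $z$ is outside the cube, the prediction is zero.

For each cell, choose a point $z^\circ$ in it and a minimizer $A^\circ$ of $\mathcal R(z^\circ,\cdot)$ on $\mathcal A_R$. Diagonalize

$$A=(1-\delta)A^\circ=\sum_i\alpha_iu_iu_i^\top.$$

Given $z$, the vectors $S_i=\sum_\ell u_{i\ell}K_\ell$ are independent with law $\gamma$. For each $\alpha_i>0$, store the codeword $c_i$ of $S_i$ from Lemma A.1, using independent codebooks. By convexity of $r$, the memory used is at most $(1-\delta)RD+o(D)$.

The pairs $(c_i,S_i)$ are independent and rotation invariant. For $i\ne i'$, we therefore have $\langle c_i,c_{i'}\rangle\to0$ in probability and $\langle c_i,S_{i'}\rangle=O_{\mathbb P}(1)$. Given $\epsilon^*=\epsilon$, the variables $\langle c_i,q\rangle$ thus converge in law to independent $\mathcal N(\sqrt{\nu\alpha_i}\,u_{i\epsilon},1)$ variables.

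It follows that the scores $\chi_\ell=\langle\sum_i\sqrt{\nu\alpha_i}\,u_{i\ell}c_i,\,q\rangle$ converge in law to $\mathcal N(\nu Ae_\epsilon,\nu A)$. Predict $z^{\circ\top}\mathrm{softmax}(\chi-\frac\nu2\mathrm{diag}A)$. This prediction is bounded, so its risk converges. Letting the mesh and $\delta$ tend to zero, and then enlarging the cube, gives the claimed limit. $\square$

### A.4 Proof of Corollary 4.3

Let $\tilde z=z-\bar z\mathbf 1$ and $p=\mathrm{softmax}(\chi-\frac\nu2\mathrm{diag}A)$. Since $p$ is the posterior of $\epsilon$,

$$\mathcal R(z,A)=\frac{\|\tilde z\|^2}{L}-\mathbb E(\tilde z^\top p)^2.$$

A Taylor expansion gives $\tilde z^\top p=\tilde z^\top\chi/L+O(\|\tilde z\|(\nu+\|\chi\|^2))$. Hence, uniformly over $0\preceq A\preceq I_L$,

$$\mathcal R(z,A)=\frac{\|\tilde z\|^2}L-\frac{\nu\,\tilde z^\top A\tilde z}{L^2}+O(\nu^{3/2}\|\tilde z\|^2).$$

Every eigenvalue of a matrix in $\mathcal A_R$ is at most $1-e^{-2R}$. The quadratic form is therefore maximized by $A=(1-e^{-2R})\tilde z\tilde z^\top/\|\tilde z\|^2$, which belongs to $\mathcal A_R$. Finally, $\mathbb E\|\tilde z\|^2=L-1$. $\square$

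## Appendix B. Long context

Write $\alpha^*=2\Lambda/\nu$. Under (H), there is $c_0\in(0,1)$ such that eventually $\alpha^*\le1-c_0$. Therefore

$$\frac{\Lambda}{\rho^2}\le r^*\le\frac{\Lambda}{c_0\rho^2}.$$

Assumption (H) also implies $\rho\to0$, $D/\Lambda\to\infty$ and, eventually, $L\ge e^\Lambda$.

Sections B.1–B.4 use the construction of Section 5.3, and implicit constants may depend on $\eta$ and $c_0$. In that construction $\theta^2\le\rho^2/(1-\eta)^2$. Weak tokens thus satisfy $\|a_\ell\|^2\le2(1-\eta)\Lambda$. If $s\le Lr^*$, property 4 gives

$$\frac1L\sum_\ell\mathbb E\,\mathrm{KL}\big(P_\ell\,\|\,\mathcal N(a_\ell,I_D)\big)=O(\rho^2\Lambda).\tag{1}$$

Gaussian concentration, symmetrization and the contraction principle are used in their textbook forms (Boucheron et al., 2013).

### B.1 The number of tokens that are not weak

**Lemma B.1.** *If $3\eta<c_0$, then*

$$\mathbb E\,\frac{L-|\mathcal W|}{L}\le\frac{s}{(1-3\eta/c_0)Lr^*}+o(1).$$

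*Proof.* Let $\alpha=(1-\eta)^3\alpha^*$, $\mu_\ell=\mathrm{Law}(G_\ell\mid\mathcal F)$ and $d_\ell=\mathbb E[\|G_\ell\|^2\mid\mathcal F]$. By nonnegativity of relative entropy,

$$\mathrm{KL}(\mu_\ell\|\gamma)\ge\int\log\frac{d\mathcal N(w_\ell,(1-\alpha)I_D)}{d\gamma}\,d\mu_\ell=r(\alpha)+\frac{\|w_\ell\|^2-\alpha d_\ell}{2(1-\alpha)}.$$

For $\ell\notin\mathcal W$, the right side is at least $r(\alpha)-\alpha|d_\ell-D|/(2c_0)$.

We have $\sum_\ell\mathbb E\,\mathrm{KL}(\mu_\ell\|\gamma)\le s$, $\mathbb E|d_\ell-D|\le\sqrt{2D}$ and $r(\alpha)\ge\alpha D/2$. Summing over $\ell\notin\mathcal W$ yields

$$\mathbb E\,\frac{L-|\mathcal W|}{L}\le\frac{s}{Lr(\alpha)}+\frac{\sqrt{2/D}}{c_0}.$$

Finally, $r^*-r(\alpha)\le D(\alpha^*-\alpha)/(2c_0)\le(3\eta/c_0)r^*$. $\square$

### B.2 Virtual keys cannot be aligned

Let $T=e^{(1-\eta/2)\Lambda}$ and $\omega=\theta\sqrt{2\Lambda}$, so that $\omega^2=O(\rho^2\Lambda)$. Define

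$$\Psi(x)=\begin{cases}e^{|x|}&\text{if }|x|\le\log T,\\ T(1+|x|-\log T)&\text{otherwise.}\end{cases}$$

The function $\Psi$ is convex and at least $1$. It satisfies $\min\{e^x,T\}\le\Psi(x)\le e^{|x|}$, and $\sqrt\Psi$ is $(\sqrt T/2)$-Lipschitz.

**Lemma B.2.** *There is an $\mathcal F$-measurable $H\ge1$ with $(\mathbb EH)^{1/2}\le e^{\omega+\omega^2}+o(1)$ such that, for every $\ell\in\mathcal W$,*

$$\frac1L\sum_{\ell'=1}^L\Psi(\langle a_\ell,a_{\ell'}\rangle)\le H.$$

*Proof.* Set $Y_v=\big(\sum_{\ell'}\Psi(\langle v,G_{\ell'}\rangle)\big)^{1/2}$ and $H=L^{-1}\mathbb E[\sup_{\|v\|\le\omega}Y_v^2\mid\mathcal F]$. For weak $\ell$, we have $\|\theta a_\ell\|\le\omega$ and

$$\langle a_\ell,a_{\ell'}\rangle=\mathbb E[\langle\theta a_\ell,G_{\ell'}\rangle\mid\mathcal F].$$

The displayed inequality of the lemma follows from Jensen's inequality.

To bound $\mathbb EH$, take a $1/2$-net of the unit sphere with at most $5^D$ points and dilate it by $2\omega$. The convex hull of the dilated net contains the ball of radius $\omega$. As $Y_v^2$ is convex in $v$, its supremum over the ball is at most its maximum over the dilated net.

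Fix $v$ in this net. Since $\mathbb Ee^{x|Z|}\le e^{x+x^2/2}$ for $x\ge0$, we have $\mathbb EY_v\le\sqrt L\,e^{\omega+\omega^2}$. Also, $Y_v$ is an $\omega\sqrt T$-Lipschitz function of $G$. Hence

$$\mathbb P\Big(\max_v(Y_v-\mathbb EY_v)>x\Big)\le5^De^{-x^2/(2\omega^2T)}.$$

Integrating gives $\mathbb E\max_v(Y_v-\mathbb EY_v)_+^2\le9\omega^2TD$, and so

$$(\mathbb EH)^{1/2}\le e^{\omega+\omega^2}+3\omega\sqrt{TD/L}.$$

The last term vanishes, because $\omega^2TD/L=O(\Lambda T\nu/L)=O(\Lambda e^{-\eta\Lambda/2})$. $\square$

### B.3 Proof of Proposition 5.3

Let $U_\sigma h(x)=\mathbb E\,h(\sigma x+\sqrt{1-\sigma^2}\,\xi)$. This operator multiplies the Hermite component of degree $k$ by $\sigma^k$. Put

$$g=U_{\sqrt{1-\eta}}f-\int f\,d\gamma.$$

Then $|g|\le2$, $\int g\,d\gamma=0$ and $\|g\|_2\le1$, where norms and inner products of functions are taken in $L^2(\gamma)$. We must show that $L^{-1}\sum_{\ell\in\mathcal W}|\int g\,dP_\ell|$ tends to zero in expectation.

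Let $n_\ell(x)=e^{\langle a_\ell,x\rangle-\|a_\ell\|^2/2}$ and $\tilde n_\ell=n_\ell\mathbf 1_{n_\ell\le T}$. For weak $\ell$, the variable $\log n_\ell$ is Gaussian under $\mathcal N(a_\ell,I_D)$, with mean at most $(1-\eta)\Lambda$ and variance at most $2\Lambda$. Thus, for $\ell,\ell'\in\mathcal W$,

$$\int(n_\ell-\tilde n_\ell)\,d\gamma\le\delta:=e^{-\eta^2\Lambda/16},\qquad\langle\tilde n_\ell,\tilde n_{\ell'}\rangle\le\min\{e^{\langle a_\ell,a_{\ell'}\rangle},T\}\le\Psi(\langle a_\ell,a_{\ell'}\rangle).\tag{2}$$

By passing to subsequences, it suffices to treat two cases.

**Case 1: $\rho^2\Lambda\to0$.** Here $\omega\to0$, so $\mathbb EH\to1$. For every $C\subset\mathcal W$, inequality (2), Lemma B.2 and $\Psi\ge1$ give

$$\Big\|\frac1L\sum_{\ell\in C}(\tilde n_\ell-1)\Big\|_2^2\le\frac1{L^2}\sum_{\ell,\ell'\in C}\big(\Psi(\langle a_\ell,a_{\ell'}\rangle)-1+2\delta\big)\le H-1+2\delta.$$

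Consequently,

$$\Big|\frac1L\sum_{\ell\in C}\int g\,dP_\ell\Big|\le\sqrt{H-1+2\delta}+2\delta+\frac4L\sum_\ell\mathrm{TV}\big(P_\ell,\mathcal N(a_\ell,I_D)\big).$$

The right side does not depend on $C$. It vanishes in expectation by (1) and Pinsker's inequality. We conclude by applying the bound to the weak tokens with $\int g\,dP_\ell>0$, and then to the remaining weak tokens.

**Case 2: $\rho^2\Lambda$ is bounded away from zero.** The Gaussian approximation may now fail in total variation. It still controls the high-degree part of $g$. The low-degree part lies in a space whose dimension is small compared with $L$.

Let $x=\log(D/\Lambda)\to\infty$ and $j=\lfloor\Lambda/(4x)\rfloor$. In this case (H) gives $\rho^2x\to0$. Hence

$$j\to\infty,\qquad\rho^2\Lambda=o(j),\qquad j=o(\Lambda).\tag{3}$$

The polynomials of degree at most $j$ form a space of dimension $d=\binom{D+j}{j}\le(2eD/j)^j$. Therefore

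$$\log d\le\frac{\Lambda}{4x}\log(8exe^x)=\Big(\frac14+o(1)\Big)\Lambda,$$

and $d=o(L)$. Let $\mathcal B$ be the $L^2(\gamma)$ unit ball of this space. For independent $X_\ell\sim\gamma$ and any 1-Lipschitz $\psi$ with $\psi(0)=0$, symmetrization and contraction give

$$\mathbb E\sup_{h\in\mathcal B}\frac1L\sum_\ell\psi(h(X_\ell))\le\sup_{h\in\mathcal B}\int\psi(h)\,d\gamma+2\sqrt{d/L}.\tag{4}$$

Write $g=g_1+g_2$, where $g_1$ collects the Hermite components of degrees $1,\dots,j$. Then $g_1\in\mathcal B$ and $\|g_2\|_2\le e^{-\eta j/2}$. Set

$$b=\frac{\eta j}{4},\qquad p_\ell=\frac{dP_\ell}{d\gamma},\qquad\tilde p_\ell=\min\{p_\ell,e^b\tilde n_\ell\},\qquad\Delta=\frac1L\sum_{\ell\in\mathcal W}\int(p_\ell-\tilde p_\ell)\,d\gamma.$$

We have $p_\ell-\tilde p_\ell\le(p_\ell-e^bn_\ell)_++e^b(n_\ell-\tilde n_\ell)$. The negative part of $\log(p_\ell/n_\ell)$ has $P_\ell$-mean at most $1$, so Markov's inequality gives

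$$P_\ell(p_\ell>e^bn_\ell)\le\frac{\mathrm{KL}(P_\ell\,\|\,\mathcal N(a_\ell,I_D))+1}{b}.$$

By (1)–(3), $\mathbb E\Delta\le(O(\rho^2\Lambda)+1)/b+e^b\delta\to0$.

Now decompose

$$\int g\,dP_\ell=\int g\,(p_\ell-\tilde p_\ell)\,d\gamma+\int g_2\,\tilde p_\ell\,d\gamma+\int g_1\,dP_\ell-\int g_1\,(p_\ell-\tilde p_\ell)\,d\gamma.$$

For each of the four terms, we take absolute values, sum over $\mathcal W$, divide by $L$ and take expectations.

- The first term contributes at most $2\,\mathbb E\Delta\to0$.
- By (2) and Lemma B.2, $\|L^{-1}\sum_{\mathcal W}\tilde p_\ell\|_2\le e^b\sqrt H$. The second term thus contributes at most $e^{-\eta j/4}(e^{\omega+\omega^2}+o(1))$. This vanishes, since $\omega^2=o(j)$.
- By property 2, $\int g_1\,dP_\ell=\mathbb E[U_\theta g_1(G_\ell)\mid\mathcal F]$. As $g_1$ has mean zero, $U_\theta g_1\in\theta\mathcal B$. Apply (4) to the rows of $G$ with $\psi(v)=|v|$. The third term contributes at most $\theta(1+2\sqrt{d/L})\to0$.
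- For any $B>0$, we have $|g_1|\le B+(|g_1|-B)_+$. Apply (4) to the rows of $Q$ with $\psi(v)=(|v|-B)_+\le v^2/(4B)$. The fourth term contributes at most $B\,\mathbb E\Delta+1/(4B)+2\sqrt{d/L}$.

Taking the limit and then letting $B\to\infty$ completes the proof. $\square$

### B.4 Proof of Theorem 5.1: lower bound

There is nothing to prove if $\varphi=1$. We may thus assume $\varphi<1$, so that eventually $s\le Lr^*$.

Take any decoder, allowed to depend on $(M,z)$. Let $\pi$ be the projection onto $[-B,B]$, let $f$ be the decoder followed by $\pi$, and put $c=\int f\,d\gamma$. Since $\pi$ is 1-Lipschitz, Jensen's inequality bounds the risk from below by

$$\mathbb E\frac1L\sum_{\ell\in\mathcal W}\big(\pi(z_\ell)-\mathbb E[f(q_\ell)\mid\mathcal F]\big)^2=\mathbb E\frac1L\sum_{\ell\in\mathcal W}\big(\pi(z_\ell)-c\big)^2+o(1).$$

The equality follows from Proposition 5.3 applied to $f/B$.

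For any $v>0$,

$$\sum_{\ell\in\mathcal W}(\pi(z_\ell)-c)^2\ge\sum_{\ell=1}^L\min\{(\pi(z_\ell)-c)^2,v^2\}-v^2(L-|\mathcal W|).$$

The summands on the right are bounded and Lipschitz in $c$. The law of large numbers therefore holds uniformly over $c\in[-B,B]$. For each deterministic $c$,

$$\mathbb E\min\{(\pi(Z)-c)^2,v^2\}\ge\mathbb E\min\{Z^2,v^2\}-v^2\,\mathbb P(|Z|>B),$$

because $\mathbb P(|Z-c|>t)\ge\mathbb P(|Z|>t)$ for all $t\ge0$.

We now apply Lemma B.1, then let $B\to\infty$ and $\eta\to0$. This gives

$$\liminf\mathsf E(s)\ge\mathbb E\min\{Z^2,v^2\}-v^2\varphi.$$

If $\varphi>0$, the choice $v=u$ gives $\mathbb E[Z^2\mathbf 1_{|Z|\le u}]$. If $\varphi=0$, let $v\to\infty$. $\square$

### B.5 Proof of Theorem 5.1: upper bound

For $\varphi=0$, use the null predictor. Otherwise, fix $\varphi'\in(0,\varphi)$ and choose $\eta\in(0,c_0/2)$ such that

$$(\varphi'+\eta)(1+2\eta/c_0)<\varphi.$$

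Define $u'$ by $\mathbb P(|Z|>u')=\varphi'$, and fix $B>u'$. Partition $\{x:u'<|x|\le B\}$ into $J$ intervals of length at most $\eta$. Set

$$m=\max\{1,\lfloor\nu/\Lambda^2\rfloor\},\qquad\alpha=(1+\eta)m\alpha^*.$$

Eventually $1\le\nu/m\le2\Lambda^2$, so $\log(L/m)=(1+o(1))\Lambda$ and $m=o(L)$. Also $\alpha D\to\infty$, and

$$r(\alpha)\le\big(1+2\eta/c_0+o(1)\big)\,m\,r^*.\tag{5}$$

For $m=1$, inequality (5) follows from the mean value theorem and $1-\alpha\ge c_0/2$. For $m\ge2$, it follows from $\alpha=O(1/\Lambda)$, which gives $r(\alpha)\sim\alpha D/2$.

**Encoder.** For each interval, group the tokens whose values fall in it into successive blocks of size $m$. Discard all other tokens and all incomplete blocks, and keep at most $(\varphi'+\eta)L/m$ blocks.

For block $i$, let $S_i$ be the sum of its keys divided by $\sqrt m$. Store the codeword $c_i$ of $S_i$ from Lemma A.1, and the midpoint $v_i$ of the block's interval. There are at most $(NJ+1)^{(\varphi'+\eta)L/m}$ states. By (5) and the choice of $\eta$, this is eventually at most $e^s$.

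**Decoder.** With $\chi_i=\langle c_i,q\rangle$ and the sink score $\chi_0=\sqrt{2(1+\eta/2)\Lambda}$, predict

$$\hat y=\frac{\sum_{i\ge1}e^{\Lambda\chi_i}v_i}{e^{\Lambda\chi_0}+\sum_{i\ge1}e^{\Lambda\chi_i}}.$$

**Risk.** By the law of large numbers, the limit on the number of blocks is reached with probability $o(1)$. Incomplete blocks contain at most $Jm=o(L)$ tokens. Outside an event of vanishing probability, token $\epsilon^*$ therefore belongs to a stored block exactly when $u'<|y|\le B$.

Condition on $z$ and $\epsilon^*$. If block $i$ does not contain $\epsilon^*$, then $q$ is independent of $c_i$, and $\chi_i\sim\mathcal N(0,1)$. There are at most $e^{(1+o(1))\Lambda}$ blocks. By a union bound, all such scores are at most $\sqrt{2(1+\eta/4)\Lambda}$ with probability tending to $1$.

If block $i$ contains $\epsilon^*$, then $q=(\rho/\sqrt m)S_i+\sqrt{1-\rho^2/m}\,\xi'$, where $\xi'\sim\gamma$ is independent of $(S_i,c_i)$. By Lemma A.1, with probability tending to $1$,

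$$\chi_i\ge\rho\sqrt{\alpha/m}\,\|S_i\|-O_{\mathbb P}(1)=(1+o_{\mathbb P}(1))\sqrt{2(1+\eta)\Lambda}.$$

The largest score thus belongs to the block containing $\epsilon^*$ if that block is stored, and to the sink otherwise. In both cases it exceeds all other scores by a constant multiple of $\sqrt\Lambda$. After multiplication by $\Lambda$, this gap dominates the logarithm of the number of blocks. The corresponding softmax weight therefore tends to $1$ in probability. Since $|\hat y|\le B$,

$$\limsup\mathsf E(s)\le\mathbb E[Z^2\mathbf 1_{|Z|\le u'}]+\mathbb E[Z^2\mathbf 1_{|Z|>B}]+\eta^2.$$

Letting $B\to\infty$, $\eta\to0$ and $\varphi'\uparrow\varphi$ completes the proof. $\square$
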